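\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Gauss-Newton for Matrix Sensing: \\ Random Initialization and No Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix sensing problem asks for a $d\times n$ matrix of rank $r$, given a small number of linear measurements of it. In experiments, Gauss-Newton methods solve this problem from a random starting point, yet their guarantees require a start that is already close to the solution. We give a global guarantee for a classical member of this family, the damped Wiberg algorithm. Under a restricted isometry property with constant $1/\mathrm{poly}(r,\log n)$, we prove that: (i) from a random start, it reaches relative error $\epsilon$ in $\mathcal O(r\log n+\log(1/\epsilon))$ iterations; (ii) it tolerates an overestimated rank and arbitrary additive error; and (iii) with the exact rank and no error, it converges quadratically once the damping is removed. Neither the isometry condition nor the iteration count in (i) depends on the condition number of the matrix. The algorithm uses no resampling and no injected noise. The proof combines a reflection symmetry of the iteration with concentration of measure.
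\end{abstract}

\section{Introduction}
In matrix sensing, an unknown matrix $X^*\in\R^{d\times n}$ of small rank $r$ is observed through $m$ linear measurements. The standard assumption is that the measurement operator nearly preserves the norm of low rank matrices, a condition known as the restricted isometry property (RIP) \cite{RFP10}. It holds for random Gaussian measurements \cite{CP11}, and also for randomly observed entries in the presence of side information on the rows and columns \cite{ZN22b}.

Gauss-Newton methods write the unknown as $UV^\top$ and repeatedly solve a linearized least squares problem. Their use for matrix factorization goes back to Wiberg \cite{Wib76}. His algorithm and its damped version are valued in computer vision because they often find the best known solution from a random start \cite{OD07,OYD11,HF15}. Zilber and Nadler \cite{ZN22b} likewise report that their Gauss-Newton method does well when initialized at random.

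The available theory does not explain these observations. The guarantees in \cite{ZN22a,ZN22b,LHLZ24,WCXY26,CLY26} rely on a separate procedure to bring the iterate near $X^*$. Guarantees from a random start do exist for other algorithms, but they are limited to rank one or deteriorate with the condition number $\kappa$ of $X^*$, see Table~\ref{table:summary}. Since ill-conditioning is a main reason to prefer Gauss-Newton to gradient descent, we ask: \emph{does a Gauss-Newton method converge quickly from a random start, however ill-conditioned $X^*$ is?}

\renewcommand{\arraystretch}{1.35}
\begin{table}[t]
\caption{Guarantees for noiseless sensing of an $n\times n$ matrix from Gaussian measurements. Our rows are for search rank $k$, and the entry $r^7$ is for a fixed failure probability. Details appear in Section~\ref{sec:comparison}.}
\label{table:summary}
\centering\small
\begin{tabular}{c c c c c}
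\hline
Algorithm & Start & Matrices & Sample size $m\gtrsim\ldots$ & Free of $\kappa$?\\
\hline
Gauss-Newton \cite{ZN22a,ZN22b} & within $\mathcal O(\sigma_r)$ of $X^*$ & general & $nr$ & yes, locally\\
Riemannian Gauss-Newton \cite{WCXY26} & spectral & general & $nr\kappa^2$ & no\\
Alternating least squares \cite{LS23} & random & rank one & $n\log^4n$ & ($\kappa=1$)\\
Gradient descent \cite{SSX23} & small random & general & $nr^2\,\mathrm{poly}(\kappa)$ & no\\
Scaled gradient descent \cite{XSCM23} & small random & semidefinite & $nr^2\,\mathrm{poly}(\kappa)$ & no\\
\hline
Damped Wiberg, $k=r$ (this work) & random & general & $nr^7\log^4n$ & yes\\
Damped Wiberg, $k\ge4r$ (this work) & random & general & $nr^3k^2\log^4n$ & yes\\
\hline
\end{tabular}
\end{table}

We answer this question in the affirmative for the damped Wiberg algorithm, with a damping rule that has no tuning parameters. First, we prove that it reaches relative error $\epsilon$ in $\mathcal O(r\log n+\log(1/\epsilon))$ iterations (Theorem~\ref{thm:global}). The result holds for every operator with a sufficiently small RIP constant, and the only randomness is the initial subspace. To our knowledge, it is the first convergence rate from a random start for a Gauss-Newton method in matrix sensing.

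Second, the guarantee is robust. The algorithm needs only an upper bound on the rank, and the measurements may contain arbitrary error. If the rank is known, the final error is proportional to the measurement error whenever the latter is small, and in the noiseless case the final rate can be made quadratic (Corollary~\ref{cor:final}).

Third, we show that a damped Gauss-Newton step is a step of shifted subspace iteration, up to a perturbation that is small \emph{and has a small Lipschitz constant}, uniformly in $\kappa$ (Theorem~\ref{thm:step}). This uniformity parallels a result from the work of Zilber and Nadler on inductive matrix completion \cite{ZN22b}. Given subspaces as side information, they control the measurements on the whole linear space that these subspaces define. As a result, their Gauss-Newton system is well conditioned in an orthonormal basis, whatever $X^*$ is. In our setting, one may regard the current iterate as side information that changes over time.

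{\bf Notation.}
The singular values of $X^*$ are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. For another matrix $M$ we write $\sigma_j(M)$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. A \emph{frame} is a matrix with orthonormal columns. For a subspace $\cV\subseteq\R^n$ with frame $V$ we put $P=VV^\top$ and $Q=I-P$; subscripts and accents carry over from $\cV$ to $P$ and $Q$. The letters $c,C$ stand for positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

\section{Problem Formulation}
Let $X^*\in\R^{d\times n}$ have rank $r\ge1$, and let $\cA:\R^{d\times n}\to\R^m$ be linear. We are given $\cA$, an integer $k$ with $r\le k<n$, and the vector
\begin{align*}
b=\cA(X^*)+w ,
\end{align*}
which we assume is nonzero. The error $w$ is an arbitrary fixed vector. For instance, it may be the contribution of the tail of a matrix that is only approximately low rank. We estimate $X^*$ through the problem
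\begin{align}\tag{MS}\label{eq:MS}
\min_{U\in\R^{d\times k},\,V\in\R^{n\times k}}\|\cA(UV^\top)-b\|^2 .
\end{align}

\begin{definition}
The operator $\cA$ satisfies an $s$-RIP with constant $\delta$ if $\big|\|\cA(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $\rank(M)\le s$.
\end{definition}

If a $k$-dimensional subspace $\cV$ with frame $V$ is supplied as side information for the rows of $X^*$, then \eqref{eq:MS} becomes a linear problem in $U$. We denote its residual by
\begin{align*}
\rho(\cV)=\min_U\|\cA(UV^\top)-b\| .
\end{align*}
Solving \eqref{eq:MS} amounts to minimizing the nonconvex function $\rho$ over subspaces.

\section{Damped Wiberg Algorithm}
Given a frame $V$, let $U$ attain $\rho(\cV)$. For a damping parameter $\lambda\ge0$, the Gauss-Newton step solves
\begin{align}\label{eq:GN}
\min_{\Delta U,\ \Delta V:\ V^\top\Delta V=0}\ \|\cA(UV^\top+\Delta U\,V^\top+U\Delta V^\top)-b\|^2+\lambda\|\Delta V\|_F^2 .
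\end{align}
The next subspace $\cV^+$ is the column span of $V+\Delta V$, and $U$ is then fitted anew. The subspace $\cV^+$ has dimension $k$ and does not depend on the frame chosen for $\cV$.

For $\lambda=0$ this is Wiberg's algorithm \cite{Wib76}, a form of variable projection \cite{GP73,Kau75}. The damped version is that of \cite{OYD11}. We halve $\lambda$ whenever doing so keeps it at least as large as the squared residual, see Algorithm~\ref{alg}. Tying the damping to the residual is a familiar idea \cite{YF01,ZFZ21}.

\begin{algorithm}[t]
\caption{Damped Wiberg}\label{alg}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{operator $\cA$, measurements $b$, search rank $k$}
\Output{estimates $X_0,X_1,\ldots$}
draw a uniformly random frame $V_0\in\R^{n\times k}$ with span $\cV_0$, and set $\lambda_0=\|b\|^2$\\
\For{$t=0,1,\ldots$}{
set $U_t=\argmin_U\|\cA(UV_t^\top)-b\|$ and $X_t=U_tV_t^\top$\\
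solve \eqref{eq:GN} at $(U_t,V_t,\lambda_t)$, and let $V_{t+1}$ be a frame of the span $\cV_{t+1}$ of $V_t+\Delta V$\\
set $\lambda_{t+1}=\lambda_t/2$ if $\rho(\cV_{t+1})^2\le\lambda_t/2$, and $\lambda_{t+1}=\lambda_t$ otherwise
}
\end{algorithm}

As in \cite{ZN22b}, the linear systems can be preconditioned to remove $\kappa$. Substituting $\Delta V=W(U^\top U+\lambda I)^{-1/2}$, the RIP places the quadratic part of \eqref{eq:GN} within a factor $1\pm\delta$ of $\|\Delta U\|_F^2+\|W\|_F^2$. Our analysis assumes that these systems are solved exactly.

\subsection{Recovery guarantees}
Our main result is the following theorem, proven in Appendix~\ref{sec:proof_global}.

\begin{theorem}\label{thm:global}
There are absolute constants $c,C$ with the following property. Let $1\le r\le k<n$, and define $p$ and $\delta$ in either of two ways:
\begin{itemize}
\item[(a)] $p\in[1/n,1]$ is arbitrary, and $\delta=c\,p/(r^2k\log^2n)$;
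\item[(b)] provided that $k\ge4r$, $p=e^{-k/32}$ and $\delta=c/(r^{3/2}k^{1/2}\log^2n)$.
\end{itemize}
Assume $\cA$ satisfies a $5k$-RIP with constant $\delta$, and let $K=\lceil Cr\log n\rceil$. Then for every $X^*$ of rank $r$ and every $w$, with probability at least $1-p-2n^{-2}$ over $V_0$, the estimates of Algorithm~\ref{alg} satisfy
\begin{align}\label{eq:global}
\|X_t-X^*\|_F\le2\cdot2^{-(t-K)/2}\,\|X^*\|_F+\frac{2\|w\|}{\delta},\qquad t=0,1,\ldots
\end{align}
\end{theorem}

No singular value of $X^*$ appears in the assumptions. An operator with i.i.d.\ Gaussian entries of variance $1/m$ satisfies a $5k$-RIP with constant $\delta$, with high probability, once $m\gtrsim k(d+n)/\delta^2$ \cite{CP11}. This gives the sample sizes in Table~\ref{table:summary}. The theorem also applies to inductive matrix completion, through the RIP established in \cite[Theorem~3.3]{ZN22b}. Since the residual is observable, the failure probability can be reduced geometrically by restarting and keeping the best run.

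Near the solution, more can be said. The next two statements, proven in Appendix~\ref{sec:proof_local}, combine Theorem~\ref{thm:global} with a local estimate of the usual Gauss-Newton type \cite{ZN22a,LHLZ24}.

\begin{proposition}\label{prop:local}
Let $k=r$, let $\cA$ satisfy a $5r$-RIP with constant $1/2$, and let $\|w\|\le\sigma_r$. If $e_t=\|X_t-X^*\|_F\le\sigma_r/2$, then for any $\lambda_t\ge0$,
\begin{align*}
e_{t+1}\lesssim\frac{e_t^2}{\sigma_r}+\frac{\lambda_te_t}{\sigma_r^2}+\|w\| .
\end{align*}
\end{proposition}

\begin{corollary}\label{cor:final}
There is an absolute constant $c'>0$ such that, under the assumptions of Theorem~\ref{thm:global}(a) with $k=r$, the following hold with probability at least $1-p-2n^{-2}$.
\begin{itemize}
\item[(i)] Let $w=0$, and set the damping to zero from the first $t$ with $\rho(\cV_t)\le c'\sigma_r(U_t)$. Then for $\epsilon<1/4$, the error is at most $\epsilon\sigma_r$ after $\mathcal O(r\log n+\log\kappa+\log\log(1/\epsilon))$ iterations.
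\item[(ii)] If $\|w\|\le c'\delta\sigma_r$, then the unmodified algorithm satisfies $\limsup_t\|X_t-X^*\|_F\lesssim\|w\|$.
\end{itemize}
\end{corollary}

\subsection{Gauss-Newton as a perturbed subspace iteration}
For $\lambda>0$, define
\begin{align*}
T=T_\lambda=\big(I+X^{*\top}X^*/\lambda\big)^{1/2}.
\end{align*}
Call a $k$-dimensional subspace $\cV$ \emph{$\lambda$-admissible} if $\rho(\cV)^2\le\lambda$ and $\|w\|\le\delta\sqrt\lambda$. The following theorem is proven in Appendix~\ref{sec:proof_step}.

\begin{theorem}\label{thm:step}
Let $\cA$ satisfy a $5k$-RIP with constant $\delta\le c$. To each $\lambda$-admissible $\cV$ one can assign a matrix $N\in\R^{n\times n}$ such that
\begin{align}\label{eq:power}
\cV^+=(I+N)\,T^2\,\cV .
\end{align}
For any two $\lambda$-admissible subspaces $\cV,\tilde\cV$, the assigned matrices satisfy
\begin{align}\label{eq:lipschitz}
\|NT\|_F\lesssim\delta,\qquad\|(N-\tilde N)T\|_F\lesssim\delta\,\|(P-\tilde P)T\|_F .
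\end{align}
\end{theorem}

If $N$ were zero, \eqref{eq:power} would be subspace iteration on $X^{*\top}X^*$ with a decreasing shift. The $j$-th singular vector would be learned when $\lambda$ comes down to about $\sigma_j^2$, and the directions not yet in use would stay near their random initial positions. The difficulty is that these directions overlap with the row space of $X^*$ by only about $n^{-1/2}$. This is far below $\delta$, so a norm bound on $N$ cannot prevent the overlap from being cancelled.

We rule out cancellation by symmetry. The matrix $N$ depends on a subspace, so its effect on a basis vector $z$ changes sign when $z$ is replaced by $-z$. Suppose that a noticeable fraction of the starting points lead to a large effect on some $z$ of small overlap. We sort them by a short record of their runs, and take a large class. By concentration of measure, this class nearly meets its own reflection. Two nearby starting points with nearly equal records remain close, by \eqref{eq:lipschitz}, so their effects are nearly equal. They also point in opposite directions, and hence they are small. The record is short for every $\kappa$, because only $\mathcal O(r\log n)$ iterations have a non-negligible perturbation.

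The power method view of low rank recovery appears in \cite{JNS13,HP14}. Sign symmetry was used for random initialization in \cite{CCFM19}, and a related resampling argument in \cite{LS23}. Those arguments modify random measurements, whereas here the operator is fixed and the symmetry acts on the starting point.

\subsection{Comparison to prior art}\label{sec:comparison}
For simplicity, let $d=n$ and $w=0$.

\textbf{Gauss-Newton methods.} The methods of \cite{ZN22a,ZN22b,LHLZ24} converge quadratically under a constant RIP, from an initial error of order $\sigma_r$. In \cite{ZN22b} such a point is computed by projected gradient descent. Wu et al.\ \cite{WCXY26} show that a spectral start suffices for Riemannian Gauss-Newton given $\mathcal O(nr\kappa^2)$ Gaussian measurements. Cai et al.\ \cite{CLY26} treat matrix completion with a multi-stage initialization. Theorem~\ref{thm:global} requires no initialization procedure.

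\textbf{Alternating least squares.} Lee and St\"oger \cite{LS23} prove fast convergence from a random start for $r=1$, with $\mathcal O(n\log^4n)$ Gaussian measurements. At rank one and a fixed failure probability, our sample size has the same order. Our result also covers all ranks and all RIP operators.

\textbf{Gradient methods.} From a small random start, gradient descent \cite{SSX23} and its damped preconditioned variant \cite{XSCM23} converge when $\delta\lesssim r^{-1/2}\kappa^{-C}$. The latter work, on positive semidefinite matrices, is the closest to ours: its iteration count is polylogarithmic in $\kappa$, but its sample size is polynomial in $\kappa$. Our sample size does not involve $\kappa$, at the price of a higher power of $r$ and logarithmic factors.

\textbf{Landscape results.} Under a constant RIP there are no bad local minima \cite{GJZ17,ZN22b}. This alone gives no rate, since leaving a sequence of saddle points can take exponentially long \cite{DJL17}. Rates follow if noise is injected \cite{JGN17}, and they are polynomial in $\kappa$.

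\section{Summary and Discussion}
We proved that the damped Wiberg algorithm solves the matrix sensing problem from a random start. The sample size is nearly linear in the dimension, and neither it nor the number of iterations to a given relative error depends on the condition number.

Two questions remain. The first is whether a constant RIP suffices, as it does for nuclear norm minimization \cite{CP11}. We do not expect our powers of $r$ to be optimal. The second concerns the undamped methods of \cite{ZN22a,ZN22b}, which our theorem does not cover. Our proof uses the damping in an essential way, to keep the unused directions in place until they are needed.

\newpage
\appendix

\textbf{Additional notation.}
In Appendices~\ref{sec:proof_step} and~\ref{sec:proof_global}, $\cA$ satisfies a $5k$-RIP with a constant $\delta>0$ below a sufficiently small absolute constant. Its adjoint is $\cA^*$. Fix a frame $V_*\in\R^{n\times r}$ of the row space of $X^*$, and let $\Pi=I-V_*V_*^\top$. Note that $T\succeq I$, that $T$ preserves the span of $V_*$, and that $T\Pi=\Pi T=\Pi$. We treat the error as one more singular value, $\sigma_0=\|w\|/\delta$, and define
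\begin{align*}
\gamma(\lambda)=\sum_{j=0}^r\min\Big\{\frac{\sigma_j}{\sqrt\lambda},\frac{\sqrt\lambda}{\sigma_j}\Big\},
\end{align*}
where the term $j=0$ is zero if $w=0$.

\section{Proof of Theorem~\ref{thm:step} (Perturbed Subspace Iteration)}\label{sec:proof_step}
We first record two consequences of the RIP. We then prove the theorem, together with some finer estimates needed later.

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:RIP}
If $\rank(R)+\rank(M)\le5k$, then
\begin{align}\label{eq:polar}
|\langle\cA(R),\cA(M)\rangle-\langle R,M\rangle|\le\delta\|R\|_F\|M\|_F .
\end{align}
Moreover, the map $\cN(R)=\cA^*(\cA(R)+w)-R$ satisfies, for any matrix $M$ of compatible size,
\begin{align*}
\|\cN(R)M\|_F&\le(\delta\|R\|_F+2\|w\|)\|M\|_2&&\text{if }\rank(R)+\rank(M)\le5k,\\
\|(\cN(R)-\cN(\tilde R))M\|_F&\le\delta\|R-\tilde R\|_F\|M\|_2&&\text{if }\rank(R-\tilde R)+\rank(M)\le5k .
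\end{align*}
The same bounds hold with $M$ multiplying on the left.
\end{lemma}
\begin{proof}
For \eqref{eq:polar}, normalize $R$ and $M$, apply the RIP to $R\pm M$, and subtract. For the rest, write $\|\cN(R)M\|_F=\max_{\|Y\|_F=1}\langle\cN(R),YM^\top\rangle$. The matrix $YM^\top$ has rank at most $\rank(M)$ and Frobenius norm at most $\|M\|_2$, so \eqref{eq:polar} and the RIP apply. The term with $w$ cancels in a difference.
\end{proof}

Let $X=UV^\top$, let $(\Delta U,\Delta V)$ solve \eqref{eq:GN} with optimal value $\phi$, and put $Z=\Delta U\,V^\top+U\Delta V^\top$ and $q=b-\cA(X)$. Optimality under rescaling of the solution gives $\langle q-\cA(Z),\cA(Z)\rangle=\lambda\|\Delta V\|_F^2$. Hence
\begin{align}\label{eq:pyth}
\|q-\cA(Z)\|^2=\rho(\cV)^2-\theta,\qquad\theta=\|\cA(Z)\|^2+2\lambda\|\Delta V\|_F^2 .
\end{align}
The rows of $(U+\Delta U)(V+\Delta V)^\top$ lie in $\cV^+$, so
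\begin{align}\label{eq:next}
\rho(\cV^+)\le\|q-\cA(Z)\|+\|\cA(\Delta U\Delta V^\top)\| .
\end{align}

\begin{lemma}\label{lem:descent}
If $\lambda>0$ and $\rho(\cV)^2\le\lambda$, then $\rho(\cV^+)\le\rho(\cV)$ and $\rho(\cV^+)\lesssim\sqrt\phi$.
\end{lemma}
\begin{proof}
By optimality of $U$ and of $\Delta U$, both $q$ and $q-\cA(Z)$ are orthogonal to $\cA(\Delta U\,V^\top)$. Hence so is $\cA(Z)$. Since $\langle Z,\Delta U\,V^\top\rangle=\|\Delta U\|_F^2$, \eqref{eq:polar} gives $\|\Delta U\|_F\le\delta\|Z\|_F$. Therefore
\begin{align*}
\|\cA(\Delta U\Delta V^\top)\|\le2\delta\|\cA(Z)\|\,\|\Delta V\|_F\le\delta\theta/\sqrt\lambda .
\end{align*}
As $\theta\le\rho(\cV)^2\le\lambda$, squaring \eqref{eq:next} yields $\rho(\cV^+)^2\le\rho(\cV)^2-\theta+(2\delta+\delta^2)\theta\le\rho(\cV)^2$. Using $\|\cA(Z)\|\le\sqrt\lambda$ instead yields $\rho(\cV^+)\le\|q-\cA(Z)\|+2\delta\sqrt\lambda\|\Delta V\|_F\lesssim\sqrt\phi$.
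\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}
Dividing $X^*$, $w$ and $b$ by $\sqrt\lambda$ changes neither $T$ nor $\Delta V$. We may thus assume $\lambda=1$, so that $\rho(\cV)\le1$ and $\|w\|\le\delta$. Let
\begin{align*}
X^\circ=X^*P,\qquad E=X^*Q,\qquad\Xi=X-X^\circ,\qquad F=X^*-X=E-\Xi .
\end{align*}
The RIP gives $\|F\|_F\le2$. Since $E=FQ$, also $\|E\|_F\le2$.

Let $D=\|(P-\tilde P)T\|_F$. Call a matrix $M$ that depends on the admissible subspace \emph{tame} if $\|M\|_2\lesssim1$ and $\|M-\tilde M\|_F\lesssim D$. Sums and products of tame matrices are tame, and so is the inverse of a tame matrix if its norm is $\lesssim1$. Since $D^2=\|P-\tilde P\|_F^2+\|E-\tilde E\|_F^2$, the matrices $P,Q,E$ are tame.

\emph{Step 1: the fit of $U$.} The normal equation is $(F+\cN(F))P=0$, that is, $\Xi=\cN(F)P$. Thus $\Xi-\tilde\Xi=(\cN(F)-\cN(\tilde F))P+\cN(\tilde F)(P-\tilde P)$. The matrices $F$, $F-\tilde F$ and $P-\tilde P$ have rank at most $2k$. Lemma~\ref{lem:RIP} gives $\|\Xi-\tilde\Xi\|_F\le\delta(D+\|\Xi-\tilde\Xi\|_F)+4\delta D$, and therefore
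\begin{align}\label{eq:Xi}
\|\Xi\|_F\le4\delta,\qquad\|\Xi-\tilde\Xi\|_F\lesssim\delta D .
\end{align}
In particular, $F$ is tame.

\emph{Step 2: preconditioning.} The matrix $Y=XT^{-1}=X^*T^{-1}-FT^{-1}$ is tame, because $\|X^*T^{-1}\|_2\le1$. So is
\begin{align*}
S=T^{-1}(I+X^\top X)T^{-1}=T^{-2}+Y^\top Y .
\end{align*}
For every $x$ we have $\|Tx\|^2=\|x\|^2+\|X^*x\|^2\le9(\|x\|^2+\|Xx\|^2)$. Hence $S\succeq I/9$, and $S^{-1}$ is tame. Let $G=(I+X^\top X)^{-1}X^\top$. Then $TG=S^{-1}Y^\top$ and $XG=YS^{-1}Y^\top$ are tame, and have rank at most $k$. Define $G^\circ$ in the same way from $X^\circ=X^*-E$. By the same argument, $TG^\circ$ and $X^\circ G^\circ$ are tame.

\emph{Step 3: the unperturbed step.} Define the tame matrices $R^\circ$ and $\Delta^\circ$, and the matrix $\Gamma$, by
\begin{align*}
R^\circ=E-X^\circ G^\circ E=(I+X^\circ X^{\circ\top})^{-1}E,\qquad\Delta^{\circ\top}=G^\circ E=X^{\circ\top}R^\circ,\qquad\Gamma=E^\top(I+X^\circ X^{\circ\top})^{-1}E .
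\end{align*}
Then $\Delta^\circ=Q\Delta^\circ P$, and
\begin{align}\label{eq:g}
\Gamma=R^{\circ\top}R^\circ+\Delta^\circ\Delta^{\circ\top},\qquad g:=\Tr\Gamma=\|R^\circ\|_F^2+\|\Delta^\circ\|_F^2\le\|E\|_F^2\le4 .
\end{align}
Let $\Lambda=V^\top T^2V$. Since $(I+X^{\circ\top}X^\circ)V=V\Lambda$, we have $\Delta^\circ V=QT^2V\Lambda^{-1}$. Adding $V=PT^2V\Lambda^{-1}$ gives
\begin{align}\label{eq:ideal}
V+\Delta^\circ V=T^2V\Lambda^{-1}.
\end{align}
Now let $\Delta=\Delta V\,V^\top$, and define $N=\Delta-\Delta^\circ$. As $N=NP$, we have $NT^2V\Lambda^{-1}=NV$. So the updated factor equals $(I+\Delta^\circ+N)V=(I+N)T^2V\Lambda^{-1}$, which proves \eqref{eq:power}.

\emph{Step 4: a formula for $N$.} Let $R=F-Z$. Its rank is at most $3k$, and $\rank(R-\tilde R)\le4k$ since $X^*$ cancels. The normal equations of \eqref{eq:GN} are $(R+\cN(R))P=0$ and $\Delta^\top=X^\top(R+\cN(R))Q$. Together with $RQ=E-X\Delta^\top$, they give
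\begin{align}\label{eq:R}
\Delta^\top=G\big(E+\cN(R)Q\big),\qquad R=E-XGE-\cN(R)P-XG\,\cN(R)Q .
\end{align}
Direct multiplication shows that $G-G^\circ=(I+X^\top X)^{-1}(\Xi^\top-X^\top\Xi X^{\circ\top})(I+X^\circ X^{\circ\top})^{-1}$. Hence
\begin{align}\label{eq:N}
TN^\top=S^{-1}T^{-1}\Xi^\top R^\circ-TG\,\Xi\,\Delta^{\circ\top}+TG\,\cN(R)Q .
\end{align}

\emph{Step 5: the size of $N$.} The pair $(-\Xi V,\Delta^\circ V)$ is feasible in \eqref{eq:GN}, and its objective value is $\|\cA(R^\circ-\Xi\Delta^{\circ\top})+w\|^2+\|\Delta^\circ\|_F^2$. Since $\|\cA(R)+w\|^2\le\phi$, it follows that
\begin{align}\label{eq:phi}
\sqrt\phi\lesssim\sqrt g+\|w\|,\qquad\|R\|_F\lesssim\sqrt g+\|w\|\lesssim1 .
\end{align}
Inserting \eqref{eq:Xi}, \eqref{eq:g} and \eqref{eq:phi} into \eqref{eq:N}, and using Lemma~\ref{lem:RIP} for the last term, we obtain
\begin{align}\label{eq:Nsize}
\|NT\|_F\lesssim\delta\sqrt g+\|w\|\lesssim\delta .
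\end{align}

\emph{Step 6: the Lipschitz bound.} Let $M$ be tame and of rank at most $k$. Write
\begin{align*}
M\cN(R)Q-\tilde M\cN(\tilde R)\tilde Q=M(\cN(R)-\cN(\tilde R))Q+(M-\tilde M)\cN(\tilde R)Q+\tilde M\cN(\tilde R)(Q-\tilde Q).
\end{align*}
By Lemma~\ref{lem:RIP}, this has Frobenius norm $\lesssim\delta(\|R-\tilde R\|_F+D)$. The same bound holds for $\cN(R)P-\cN(\tilde R)\tilde P$, as in Step~1. Taking $M=XG$ in \eqref{eq:R} gives $\|R-\tilde R\|_F\lesssim D+\delta\|R-\tilde R\|_F$, so $\|R-\tilde R\|_F\lesssim D$. Taking $M=TG$ then shows that the last term of \eqref{eq:N} changes by $\lesssim\delta D$. Each of the other two terms is a product of tame matrices with one factor $\Xi$ or $\Xi^\top$, so by \eqref{eq:Xi} it also changes by $\lesssim\delta D$. This proves \eqref{eq:lipschitz}.\qed

\subsection{Further properties of a single step}
Define the \emph{overlaps} of $\cV$ by $o_j(\cV)=\sigma_j(V_*^\top V)$ for $j\le r$, and let $\vol(\cV)=\prod_{j\le r}o_j(\cV)\le1$. The number $g$ is always the one in \eqref{eq:g}, computed after rescaling to $\lambda=1$. Since $T^2$ fixes $\Pi x$ and does not shorten $V_*^\top x$,
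\begin{align}\label{eq:angle}
\frac{\|V_*^\top T^2x\|}{\|T^2x\|}\ge\frac{\|V_*^\top x\|}{\|x\|}\qquad\text{for all }x\ne0 .
\end{align}
The next lemma shows that a step either allows $\lambda$ to be halved, or its unperturbed part increases the volume by a constant factor.

\begin{lemma}\label{lem:progress}
There is an absolute constant $c_0>0$ such that every $\lambda$-admissible $\cV$ satisfies:
\begin{itemize}
\item[(i)] $\sqrt g\lesssim\gamma(\lambda)$ and $\|NT\|_F\lesssim\delta\gamma(\lambda)$;
\item[(ii)] if $g\le c_0$, then $\rho(\cV^+)^2\le\lambda/2$;
\item[(iii)] if $o_r(\cV)>0$, then $o_r(T^2\cV)\ge o_r(\cV)$ and $\vol(T^2\cV)\ge\sqrt{1+g}\,\vol(\cV)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\lambda=1$. (i) We have $I+X^*X^{*\top}=I+X^\circ X^{\circ\top}+EE^\top\preceq5(I+X^\circ X^{\circ\top})$. If $u_j$ are the left singular vectors of $X^*$, this gives $g\le5\sum_{j=1}^r\|E^\top u_j\|^2/(1+\sigma_j^2)$. The first claim follows from $\|E^\top u_j\|\le\min\{\sigma_j,2\}$. The second follows from \eqref{eq:Nsize}, since $\|w\|=\delta\sigma_0$ and $\sigma_0\le1$.

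(ii) By Lemma~\ref{lem:descent} and \eqref{eq:phi}, $\rho(\cV^+)\lesssim\sqrt g+\delta$.

(iii) Let $\cV''$ consist of the vectors in $\cV$ orthogonal to $V_*$, and let $\cV'$ be its orthogonal complement in $\cV$. Then $\dim\cV'=r$. The symmetric matrix $T^2$ fixes $\cV''$ pointwise, so $T^2\cV$ is the orthogonal sum of $T^2\cV'$ and $\cV''$. Replacing $\cV$ by $\cV'$ therefore changes none of the overlaps, nor $X^\circ$, $E$ or $g$, and the algebraic identity \eqref{eq:ideal} remains valid. We may thus assume that $V_*^\top V$ is square.

The first claim is now \eqref{eq:angle}. For the second, \eqref{eq:ideal} gives
\begin{align*}
\frac{|\det V_*^\top(V+\Delta^\circ V)|}{|\det V_*^\top V|}=\frac{\det T^2}{\det\Lambda}=\frac{\det(I+X^\circ X^{\circ\top}+EE^\top)}{\det(I+X^\circ X^{\circ\top})}=\det(I+\Gamma).
\end{align*}
The Gram matrix of $V+\Delta^\circ V$ has determinant $\det(I+\Delta^\circ\Delta^{\circ\top})$, which is at most $\det(I+\Gamma)$ by \eqref{eq:g}. Hence $\vol(T^2\cV)/\vol(\cV)\ge\det(I+\Gamma)^{1/2}\ge\sqrt{1+g}$.
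\end{proof}

The weight $T$ on the right side of \eqref{eq:lipschitz} can be arbitrarily large. The following lemma removes it by going back one step.

\begin{lemma}\label{lem:smoothing}
If $\cV,\tilde\cV$ are $\lambda$-admissible, then $\|(P^+-\tilde P^+)T\|_F\lesssim\|P-\tilde P\|_F+\|(N-\tilde N)T\|_F$.
\end{lemma}
\begin{proof}
Let $\lambda=1$, let $P_h$ project onto $T^2\cV$, and let $Q_h=I-P_h$. By \eqref{eq:ideal}, the rows of $X^*-R^\circ=X^*V(V+\Delta^\circ V)^\top$ lie in $T^2\cV$. Hence $\|X^*Q_h\|_F\le\|R^\circ\|_F\le2$. Also $\|X^*Q\|_F\le2$, so both $\|Q_hT\|_2$ and $\|QT\|_2$ are at most $\sqrt5$.

Using $Q_hT^2P=0$ and $\tilde QT^{-2}\tilde P_h=0$,
\begin{align*}
Q_h\tilde P_hT=(Q_hT)(TQ)\,(Q\tilde P)\,(T^{-1}-T^{-2}\tilde Q_hT).
\end{align*}
Thus $\|Q_h\tilde P_hT\|_F\lesssim\|P-\tilde P\|_F$. By symmetry and $T\succeq I$, also $\|\tilde Q_hP_h\|_F\lesssim\|P-\tilde P\|_F$. Since $(Q_h-\tilde Q_h)T=Q_h\tilde P_hT-(\tilde Q_hP_h)^\top\tilde Q_hT$, we get
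\begin{align}\label{eq:half}
\|(Q_h-\tilde Q_h)T\|_F\lesssim\|P-\tilde P\|_F .
\end{align}
Next, \eqref{eq:power} gives $Q^+(I+N)P_h=0$, and consequently
\begin{align*}
Q^+\tilde P^+=Q^+\big[(I+\tilde N)\tilde P_h-(I+N)P_h\big](I+\tilde N)^{-1}\tilde P^+,\qquad Q^+T=Q^+\big[(I+N)Q_hT-NT\big].
\end{align*}
The first identity and \eqref{eq:half} give $\|Q^+-\tilde Q^+\|_F=\sqrt2\|Q^+\tilde P^+\|_F\lesssim\|P-\tilde P\|_F+\|N-\tilde N\|_F$. In the second identity, each of $Q^+$, $N$, $Q_hT$ and $NT$ has spectral norm $\lesssim1$ and changes by at most the claimed amount. The lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:global} (Global Convergence)}\label{sec:proof_global}
We prove the following statement, and deduce the theorem from it in Section~\ref{sec:conclusion}.

\begin{proposition}\label{prop:main}
There are absolute constants $c,C$ such that the following holds. Let $n^{-2}/32\le\beta\le\sqrt{k/n}$, let $K=\lceil Cr\log n\rceil$, and assume
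\begin{align}\label{eq:delta}
\delta\le\frac{c\,\beta\sqrt n}{r^{3/2}k\log^2n}.
\end{align}
Then, outside an event of probability at most $n^{-2}$, the condition $o_r(\cV_0)\ge2\beta$ implies
\begin{align}\label{eq:lambda}
\rho(\cV_t)^2\le\lambda_t\le\max\{2^{K-t}\lambda_0,\ \sigma_0^2\}\qquad\text{for all }t .
\end{align}
\end{proposition}

The constant $C$ is fixed in Lemma~\ref{lem:count}, and $c$ is chosen last. Note that \eqref{eq:delta} implies $\delta\le c/(r\log n)^2$, so $\delta K^2$ is as small as we wish.

\subsection{Active steps and leaks}
Since $\rho(\cV_0)^2\le\|b\|^2=\lambda_0$, Lemma~\ref{lem:descent} and the damping rule give $\rho(\cV_t)^2\le\lambda_t$ for all $t$. Let $t_*\le\infty$ be the first $t$ with $\lambda_t<\sigma_0^2$. Then \eqref{eq:lambda} holds for $t\ge t_*$, and we may assume $t_*>0$. From now on, a \emph{step} is an index $0\le s<t_*$. At every step, $\cV_s$ is $\lambda_s$-admissible, and we write $T_s,N_s,g_s$ for the associated quantities. A step \emph{stalls} if $\lambda_{s+1}=\lambda_s$.

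\textbf{Active and idle steps.} Let $\eta=c_1\beta^2/n$ for a small absolute constant $c_1$, so that $\log(1/\eta)\lesssim\log n$. A level $\lambda\in\{2^{-i}\lambda_0:i\ge0\}$ is \emph{active} if $\sigma_j/\sqrt\lambda\in[\eta,1/\eta]$ for some $0\le j\le r$, and \emph{idle} otherwise. This classification does not depend on $V_0$, and there are $\lesssim r\log n$ active levels. A step $s$ is active or idle according to $\lambda_s$. Summing two geometric series for each $j$,
\begin{align}\label{eq:idle}
\sum_{\lambda\text{ idle}}\gamma(\lambda)\le7(r+1)\eta\le7c_1\beta^2 .
\end{align}
For small $c_1$, Lemma~\ref{lem:progress}(i)-(ii) shows that an idle step never stalls. Each idle level is thus used at most once. Finally, $\|w\|\le\delta\|b\|$ and the RIP give $\|X^*\|_F/\sqrt{\lambda_0}\in[1/2,2]$. Hence step $0$ is active and $\|T_0\|_2\le\sqrt5$.

\textbf{A choice of frames.} The subspaces $\cV_s$ do not depend on the frames used by the algorithm, so we may choose convenient ones. Starting from any frame $V_0$ of $\cV_0$, let $V_{s+1/2}$ be the orthonormal factor in the QR decomposition of $T_s^2V_s$. Thus
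\begin{align}\label{eq:QR}
V_{s+1/2}=T_s^2V_sL_s ,
\end{align}
where $L_s$ is upper triangular with positive diagonal. Since $T_s\succeq I$, we have $\|L_s\|_2\le1$. Let $V_{s+1}$ be the orthonormal factor in the polar decomposition of $(I+N_s)V_{s+1/2}$. Explicitly, $V_{s+1}=V_{s+1/2}+H_s$, where $H_s=h(N_s,V_{s+1/2})$ and
\begin{align*}
h(N,V)=NV+(I+N)V\Big[\big(I+V^\top(N+N^\top+N^\top N)V\big)^{-1/2}-I\Big].
\end{align*}
For orthogonal $O$ we have $h(N,VO)=h(N,V)O$. If $\|N\|_F,\|\tilde N\|_F\lesssim\delta$, expanding the inverse square root in a power series shows that for any frames $V,\tilde V$,
\begin{align}\label{eq:h}
\|h(N,V)\|_F\lesssim\|N\|_F,\qquad\|h(N,V)-h(\tilde N,\tilde V)\|_F\lesssim\|N-\tilde N\|_F+\delta\|V-\tilde V\|_F .
\end{align}
By \eqref{eq:idle}, \eqref{eq:h} and Lemma~\ref{lem:progress}(i),
\begin{align}\label{eq:idleH}
\sum_{s\text{ idle}}\|H_s\|_F\le\beta^2/8 .
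\end{align}

\textbf{Leaks.} We measure the effect of the perturbation on the overlaps by
\begin{align*}
\nu_s=\max_{\|x\|=1}\frac{\|V_*^\top H_sx\|}{\|V_*^\top V_{s+1/2}\,x\|+\beta}.
\end{align*}
This number does not depend on the frames. An active step \emph{leaks} if $\nu_s>1/(8K)$.

\begin{lemma}\label{lem:count}
Let $K=\lceil Cr\log n\rceil$ with $C$ sufficiently large. Assume $o_r(\cV_0)\ge2\beta$, let $t\le t_*$ be finite, and suppose no active step $s<t$ leaks. Then fewer than $K$ of the steps $s<t$ are active, and $\sum_{s<t}\nu_s\le1/4$.
\end{lemma}
\begin{proof}
Suppose first that at most $K$ of these steps are active. They contribute at most $1/8$ to $\sum_{s<t}\nu_s$, and so do the idle steps, by \eqref{eq:idleH}. In particular, $\prod_{s<t}(1-2\nu_s)\ge1/2$.

Let $B=V_*^\top V_{s+1/2}$. If $\sigma_r(B)\ge\beta$, then every $x$ in the row space of $B$ satisfies $\|V_*^\top V_{s+1}x\|\ge(1-2\nu_s)\|Bx\|$. By the Courant-Fischer theorem, $o_j(\cV_{s+1})\ge(1-2\nu_s)\,o_j(T_s^2\cV_s)$ for all $j\le r$. Combining this with Lemma~\ref{lem:progress}(iii), induction shows that the smallest overlap stays at least $\beta$ up to time $t$, and that
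\begin{align*}
1\ge\vol(\cV_t)\ge(2\beta)^r\,2^{-r}\prod_{s<t}\sqrt{1+g_s}.
\end{align*}
Every stall has $g_s>c_0$, so there are $\lesssim r\log(1/\beta)\lesssim r\log n$ stalls. An active step either stalls or is the last step at its level. Hence the number of active steps is $\lesssim r\log n$, with a constant that does not depend on $C$. It is less than $K$ for large $C$.

If more than $K$ of the steps were active, applying this conclusion just after the $K$-th active step would give a contradiction.
\end{proof}

\subsection{Leaks are unlikely}
We use the concentration inequality of Gromov and Milman, see \cite[Theorem~5.2.7]{Ver18}. If $f$ is $1$-Lipschitz on $SO(n)$ in the Frobenius norm, then under the uniform measure $\mathbb P[|f-\mathbb Ef|>u]\le2e^{-cnu^2}$. For $k<n$, the first $k$ columns of a uniform element of $SO(n)$ form a uniform frame, so the inequality also holds for frames. Applying it to the distance from a set gives the following.

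\begin{lemma}\label{lem:concentration}
Let $k<n$. Any two closed sets of $n\times k$ frames, each of uniform measure at least $\mu$, are at Frobenius distance $\lesssim\sqrt{\log(2/\mu)/n}$.
\end{lemma}

\begin{lemma}\label{lem:leak}
Under \eqref{eq:delta}, the probability that $o_r(\cV_0)\ge2\beta$ and some active step leaks is at most $n^{-2}$.
\end{lemma}
\begin{proof}
Call such a subspace $\cV_0$ \emph{bad}, and suppose the bad subspaces have probability greater than $n^{-2}$. Let $J=\operatorname{diag}(-1,1,\ldots,1)\in\R^{k\times k}$.

\emph{Step 1: witnesses.} Fix a bad $\cV_0$, and let $t$ be its first leaking step. Denote the first column of $V_s$ by $z_s$, also for half-integer $s$. The maps $z_s\mapsto z_{s+1/2}=T_s^2z_s/\|T_s^2z_s\|$ and $z_{s+1/2}\mapsto z_{s+1}$ are bijections between unit spheres of subspaces, and do not depend on the other columns. We can therefore choose the frame $V_0$ of $\cV_0$ so that the maximum defining $\nu_t$ is attained at the first coordinate vector. Fix one such frame, and call it the \emph{witness} of $\cV_0$. Let $a$ be the first column of $V_*^\top H_t$, and let $\alpha=\|V_*^\top z_{t+1/2}\|+\beta$. Then
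\begin{align}\label{eq:a}
\|a\|>\frac{\alpha}{8K},\qquad\alpha\ge\beta .
\end{align}
By the definition of $\nu_s$, we have $\|V_*^\top z_{s+1}\|+\beta\ge(1-\nu_s)(\|V_*^\top z_{s+1/2}\|+\beta)$. Together with \eqref{eq:angle} and Lemma~\ref{lem:count}, this gives
\begin{align}\label{eq:small}
\|V_*^\top z_{s+1/2}\|\le2\alpha\qquad\text{for all }s\le t .
\end{align}

\emph{Step 2: the low dimensional data almost commute with $J$.} Let $0=s_1<\dots<s_l=t$ be the active steps up to $t$, and set $s_0=-1$. By Lemma~\ref{lem:count}, $l\le K$. For $1\le i\le l$, define
\begin{align*}
B_i=V_*^\top V_{s_i+1/2},\qquad M_i=L_{s_{i-1}+1}L_{s_{i-1}+2}\cdots L_{s_i}.
\end{align*}
Both have spectral norm at most $1$. By \eqref{eq:QR}, $\Pi V_{s+1/2}=\Pi V_sL_s$. Iterating this across the idle steps between $s_{i-1}$ and $s_i$, and using \eqref{eq:idleH},
\begin{align}\label{eq:merge}
\big\|V_{s_i+1/2}-V_*B_i-\Pi V_{s_{i-1}+1}M_i\big\|_F\le\beta^2 .
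\end{align}
The matrix $M_i$ is upper triangular; let $\zeta\in(0,1]$ be its top left entry. The first column of \eqref{eq:merge}, together with \eqref{eq:small}, gives $1-4\alpha^2\le\|\Pi z_{s_i+1/2}\|\le\zeta+\beta^2$. Thus $1-\zeta\le5\alpha^2$. Since $\|M_i\|_2\le1$, the rest of its first row has squared norm at most $1-\zeta^2\le10\alpha^2$. We conclude that
\begin{align}\label{eq:commute}
\|B_iJ-B_i\|_F\le4\alpha,\qquad\|JM_iJ-M_i\|_F\le7\alpha .
\end{align}

\emph{Step 3: records.} Partition the $r\times k$ matrices of spectral norm at most $1$ into at most $(5\sqrt k/\eta)^{k^2}$ cells of Frobenius diameter at most $\eta$. Do the same for the $k\times k$ matrices. Partition the unit sphere of $\R^r$ into at most $5^r$ cells of diameter at most $1$. The \emph{record} of a witness consists of
\begin{itemize}
\item the time $t$ and the sequence $\lambda_0,\ldots,\lambda_t$;
\item the cells of $B_i$ and $M_i$, for $1\le i\le l$;
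\item the cell of $a/\|a\|$.
\end{itemize}
Idle steps never stall, so the first item is determined by $l$ and by which of $s_1,\ldots,s_{l-1}$ stall. It therefore takes at most $2^K$ values. Altogether, the logarithm of the number of records is $\lesssim\ell$, where $\ell=rk^2\log^2n$.

\emph{Step 4: two witnesses that are almost reflections of each other.} For each record, consider the closed set of frames within distance $\eta$ of the set of witnesses with that record. By the covering bound of Step~3, a ball of radius $\eta$ in the orthogonal group $O(k)$ has measure at least $(5\sqrt k/\eta)^{-k^2}$. So, conditional on spanning a given bad subspace, a uniform frame lies in the union of our closed sets with at least this probability. It follows that one of these sets, $\mathcal S$, has measure at least $e^{-C'\ell}$, for an absolute constant $C'$.

The set $\mathcal SJ$ has the same measure as $\mathcal S$. By Lemma~\ref{lem:concentration}, there are two witnesses $V_0$ and $\tilde V_0$, with the same record, such that
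\begin{align}\label{eq:close}
\|V_0-\tilde V_0J\|_F\lesssim\sqrt{\ell/n}+\eta\lesssim\sqrt{\ell/n}.
\end{align}
We mark the run from $\tilde V_0$ with tildes. The two runs share $t$, the values $\lambda_s$, and hence the matrices $T_s$ and the active steps. As \eqref{eq:close} is symmetric in the two witnesses, we may assume $\tilde\alpha\le\alpha$.

\emph{Step 5: the two runs stay close.} Let
\begin{align*}
x_s=\|V_s-\tilde V_sJ\|_F,\quad y_s=\|(N_s-\tilde N_s)T_s\|_F,\quad\bar x=\max_{0\le i\le l}x_{s_i+1},\quad\bar y=\max_{1\le i\le l}y_{s_i}.
\end{align*}
Note that $\|P_s-\tilde P_s\|_F\le2x_s$. We first bound $y_s$ at an active step $s\le t$, in three cases.
\begin{itemize}
\item If $s=0$, then $y_0\lesssim\delta x_0$ by \eqref{eq:lipschitz} and $\|T_0\|_2\le\sqrt5$.
\item If $s-1$ or $s-2$ is an idle step, then $\gamma(\lambda_s)\lesssim\beta^2$, by \eqref{eq:idle} and $\gamma(\lambda/2)\le\sqrt2\gamma(\lambda)$. Lemma~\ref{lem:progress}(i) gives $y_s\lesssim\delta\alpha$.
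\item Otherwise, $s=s_i$ with $i\ge2$ and $s-1=s_{i-1}=s_{i-2}+1$. Since $T_s^2\preceq2T_{s-1}^2$, \eqref{eq:lipschitz} and Lemma~\ref{lem:smoothing} give $y_s\lesssim\delta(x_{s-1}+y_{s-1})\le\delta(\bar x+\bar y)$.
\end{itemize}
Hence $\bar y\lesssim\delta(\bar x+\bar y+\alpha)$, and so $\bar y\lesssim\delta(\bar x+\alpha)$.

Next, the records agree, so \eqref{eq:commute} gives $\|B_i-\tilde B_iJ\|_F\le\eta+4\alpha$ and $\|M_i-J\tilde M_iJ\|_F\le\eta+7\alpha$. Multiply the matrix in \eqref{eq:merge} for the second run by $J$ on the right, and subtract it from that of the first run. Using $\|M_i\|_2\le1$ and $\eta,\beta^2\le\alpha$,
\begin{align*}
x_{s_i+1/2}\le x_{s_{i-1}+1}+15\alpha .
\end{align*}
Since $\tilde H_sJ=h(\tilde N_s,\tilde V_{s+1/2}J)$, \eqref{eq:h} then yields
\begin{align}\label{eq:Hdiff}
\|H_{s_i}-\tilde H_{s_i}J\|_F\lesssim y_{s_i}+\delta x_{s_i+1/2}\lesssim\delta(\bar x+\alpha).
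\end{align}
Thus $x_{s_i+1}-x_{s_{i-1}+1}\lesssim\alpha+\delta\bar x$. Summing over at most $K$ indices, and using that $\delta K$ is small,
\begin{align}\label{eq:xbar}
\bar x\lesssim x_0+K\alpha .
\end{align}

\emph{Step 6: contradiction.} The first column of $V_*^\top(H_t-\tilde H_tJ)$ is $a+\tilde a$. The directions of $a$ and $\tilde a$ lie in the same cell, so $\langle a,\tilde a\rangle\ge0$. By \eqref{eq:a}, \eqref{eq:Hdiff}, \eqref{eq:xbar} and \eqref{eq:close},
\begin{align*}
\frac{\alpha}{8K}<\|a+\tilde a\|\lesssim\delta\big(\sqrt{\ell/n}+K\alpha\big).
\end{align*}
Since $\alpha\ge\beta$, this implies
\begin{align*}
1\lesssim\frac{\delta K\sqrt\ell}{\beta\sqrt n}+\delta K^2\lesssim\delta\,\frac{r^{3/2}k\log^2n}{\beta\sqrt n}+\delta\,r^2\log^2n .
\end{align*}
By \eqref{eq:delta}, the right side is at most $2c$. This is a contradiction for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
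Outside the event of Lemma~\ref{lem:leak}, $o_r(\cV_0)\ge2\beta$ implies that no active step leaks. By Lemma~\ref{lem:count} there are fewer than $K$ active steps, and hence fewer than $K$ stalls. Thus $\lambda_t\le2^{K-t}\lambda_0$ for all $t\le t_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{sec:conclusion}
Realize $V_0$ as $W(W^\top W)^{-1/2}$, where $W\in\R^{n\times k}$ has i.i.d.\ standard normal entries. Then $W_*=V_*^\top W$ is a standard normal $r\times k$ matrix, and $o_r(\cV_0)\ge\sigma_r(W_*)/\|W\|_2$. For $u\ge0$ we have
\begin{align*}
\mathbb P\big[\|W\|_2>\sqrt n+\sqrt k+u\big]&\le e^{-u^2/2},\\
\mathbb P\big[\sigma_r(W_*)<\sqrt k-\sqrt r-u\big]&\le e^{-u^2/2},\\
\mathbb P\big[\sigma_r(W_*)<u\big]&\le2.35\,u\sqrt r .
\end{align*}
The first two bounds are \cite[Theorem~II.13]{DS01}. The third is \cite[Theorem~3.3]{SST06}, applied to an $r\times r$ submatrix.

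By the first bound, $\|W\|_2\le4\sqrt n$ except with probability $e^{-2n}\le n^{-2}$. In case (a), use the third bound with $u=0.4p/\sqrt r$, and set $\beta=p/(20\sqrt{rn})$. In case (b), use the second with $u=\sqrt k/4$, and set $\beta=\sqrt{k/n}/32$. In both cases $o_r(\cV_0)\ge2\beta$ with probability at least $1-p-n^{-2}$. Moreover, $\beta$ lies in the range of Proposition~\ref{prop:main}, and \eqref{eq:delta} holds if the constant in the theorem is small enough.

Hence \eqref{eq:lambda} holds with probability at least $1-p-2n^{-2}$. Since also $\lambda_t\le\lambda_0$ and $\sqrt{\lambda_0}\le\sqrt{1+\delta}\,\|X^*\|_F+\|w\|$, the RIP gives
\begin{align*}
\sqrt{1-\delta}\,\|X_t-X^*\|_F\le\rho(\cV_t)+\|w\|\le2^{(K-t)/2}\sqrt{1+\delta}\,\|X^*\|_F+\frac{\|w\|}{\delta}+2\|w\| .
\end{align*}
For small $\delta$, this implies \eqref{eq:global}.\qed

\section{Proof of Proposition~\ref{prop:local} and Corollary~\ref{cor:final} (Final Phase)}\label{sec:proof_local}

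\begin{proof}[Proof of Proposition~\ref{prop:local}]
Drop the index $t$, let $F=X^*-X$, and let $\omega=e^2/\sigma_r+\lambda e/\sigma_r^2+\|w\|$. By Weyl's inequality, $\sigma_r(U)\ge\sigma_r/2$. So every feasible pair in \eqref{eq:GN}, with $Z=\Delta U\,V^\top+U\Delta V^\top$, satisfies
\begin{align}\label{eq:coords}
\|\Delta U\|_F\le\|Z\|_F,\qquad\|\Delta V\|_F\le2\|Z\|_F/\sigma_r .
\end{align}
Let $Q_U$ project onto the orthogonal complement of the columns of $U$, and let $R'=Q_UFQ$. Since $Q_UX=0$ and $XQ=0$, we have $R'=Q_UX^*Q=Q_UF(X^*)^\dagger FQ$, where $\dagger$ denotes the pseudoinverse. Thus $\|R'\|_F\le e^2/\sigma_r$. The matrix $Z'=F-R'$ has Frobenius norm at most $e$, and corresponds to a feasible pair $(\Delta U',\Delta V')$.

Now let $(\Delta U,\Delta V)$ be the solution of \eqref{eq:GN}. First order optimality gives
\begin{align*}
\langle\cA(R'-(Z-Z'))+w,\ \cA(Z-Z')\rangle=\lambda\langle\Delta V,\Delta V-\Delta V'\rangle\ge\lambda\langle\Delta V',\Delta V-\Delta V'\rangle .
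\end{align*}
By \eqref{eq:coords}, the right side is at least $-4\lambda e\|Z-Z'\|_F/\sigma_r^2$. The RIP then yields $\|Z-Z'\|_F\lesssim\omega$, and hence $\|\cA(F-Z)+w\|\lesssim\omega$.

The relations \eqref{eq:pyth} and \eqref{eq:next} do not use the RIP. The first gives $\|Z\|_F\lesssim\rho(\cV)\lesssim e+\|w\|$, so $\|\Delta U\Delta V^\top\|_F\lesssim(e+\|w\|)^2/\sigma_r\lesssim\omega$. The second now gives $\rho(\cV^+)\lesssim\omega$. Finally, $e_{t+1}\lesssim\rho(\cV^+)+\|w\|$ by the RIP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:final}]
We work on the event that \eqref{eq:lambda}, and therefore \eqref{eq:global}, holds.

(i) By the RIP, $e_t/2\le\rho(\cV_t)\le2e_t$, and by Weyl's inequality, $|\sigma_r(U_t)-\sigma_r|\le e_t$. The test is thus passed as soon as $e_t\le c'\sigma_r/4$. By \eqref{eq:global}, this takes at most $K+\mathcal O(\log(2\sqrt r\kappa))$ iterations. Conversely, passing the test implies $e_t\le2c'(\sigma_r+e_t)$, so $e_t\le4c'\sigma_r$. For small $c'$, Proposition~\ref{prop:local} with zero damping gives $e_{t+1}\le Ce_t^2/\sigma_r\le e_t/2$ from then on. A further $\mathcal O(\log\log(1/\epsilon))$ iterations suffice.

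(ii) Here $\sigma_0\le c'\sigma_r$. By \eqref{eq:global} and \eqref{eq:lambda}, all large $t$ satisfy $e_t\le3c'\sigma_r$ and $\lambda_t\le(c'\sigma_r)^2$. For small $c'$, Proposition~\ref{prop:local} gives $e_{t+1}\le e_t/2+C\|w\|$, and the claim follows.
\end{proof}

\end{document}
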